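# A short proof of certification and geometric convergence of adaptive quadrature for neural network norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error control for neural PDE solvers calls for guaranteed bounds on integrals of a network and its derivatives. Gründler, Maibaum and Petersen compute such bounds with an adaptive quadrature, AdaQuad, and prove that its error bound is valid and contracts at every step. We reprove their theorem, with the same hypotheses and contraction factor, by applying one averaging inequality three times. A single composition lemma then gives their applications to $L^p$, $W^{1,p}$ and $W^{2,p}$ norms and to PDE residuals. The argument also yields geometric convergence for plain bisection, which their theorem does not cover.

## 1 Introduction

Neural networks are widely used as trial functions for partial differential equations, for example in physics-informed neural networks (PINNs) [10]. The quality of a trained network is measured by integrals, such as Sobolev norms and norms of residuals. Sampling estimates these integrals, but in general it does not bound them.

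Gründler, Maibaum and Petersen [7] obtain bounds by enclosing the integrand on boxes and subdividing the boxes with the largest uncertainty. Their main result, [7, Theorem 4.1], states that the total uncertainty bounds the quadrature error and shrinks by a fixed factor at each step.

In this work, we show that the error bound and the local error reduction have one source: an average of numbers from an interval lies in that interval.

### 1.1 Our contribution

Theorem 4.1 below is the full statement of [7, Theorem 4.1], together with the conclusions of the two propositions on which it rests [7, Propositions 3.5 and 3.7]. Our proof cites no other result, and it removes three parts of the original argument.

1. **The topological step.** The original uses connectedness and compactness to identify the range of the integrand on a box, and then works with its extrema. We never form the range.
2. **The interval algebra.** The original adds intervals over the partition and uses linearity of their width. We only add real numbers.
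3. **The separate computation for refinement.** Local error reduction becomes one more instance of the inequality that gives the certificate.

The original proof is already elementary, and the statement itself prescribes three conditions that any proof must verify. Our gain for this theorem is therefore one of economy, not a new convergence mechanism. In particular, the last line of the proof is the standard estimator reduction, as in [7].

Two further results follow the main proof and are not needed for it.

- In Section 4.1, one lemma and one induction replace the seventeen intermediate statements that lead from the theorem to its four neural network corollaries in [7].
- In Section 4.2, we prove geometric convergence for bisection, the rule used in the Sobolev and PINN experiments of [7].

### 1.2 Related work

**Validated numerics and rigorous integration.** Bounding an integral by the endpoints of an enclosure goes back to Moore [8]; see also Caprani, Madsen and Rall [2]. Corliss and Rall [4] combined enclosures with adaptive subdivision. The certification half of our proof is this classical idea.

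**Adaptive finite elements.** Bulk marking is due to Dörfler [6]. That bulk marking and local reduction give a contraction is standard; see [3, Lemma 4.7] for a general version. The Hölder refinement rule is from [7].

**Neural network verification.** Lemma 4.2 is the Hölder version of the composition rule for Lipschitz interval extensions in [9, Chapter 6]. The Lipschitz theory was applied to networks by Wang et al. [11] and Boetius et al. [1].

**PINN error estimation.** Damircheli [5] and Zeng [12] use validated adaptive integration to certify neural solutions of particular PDEs. We know of no proof of [7, Theorem 4.1] other than the original.

## 2 Preliminaries

This section fixes notation, which follows [7].

### 2.1 Function spaces and measures

We write $\operatorname{vol}$ for Lebesgue measure. For $1\le p<\infty$ and $k\in\mathbb N_0$, we use the norms
$$\|\Phi\|_{W^{k,p}(\Omega)}^p=\int_\Omega\sum_i\sum_{|\alpha|\le k}|D^\alpha\Phi_i|^p\,dx,\qquad W^{0,p}=L^p.$$

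If $\mu$ is a nonnegative measure of total mass $v<\infty$ and $\varphi$ is measurable, then
$$a\le\varphi\le b\quad\Longrightarrow\quad av\le\int\varphi\,d\mu\le bv. \tag{1}$$
We call this the *averaging inequality*. It includes finite sums with nonnegative weights.

### 2.2 Neural networks

A neural network with activation $\sigma$ is a map $\Phi(x)=z^{(L+1)}$, where
$$x^{(0)}=x,\qquad z^{(\ell+1)}=W^{(\ell)}x^{(\ell)}+b^{(\ell)}\quad(0\le\ell\le L),\qquad x^{(\ell)}=\sigma(z^{(\ell)})\quad(1\le \ell\le L). \tag{2}$$
Whenever the required derivatives of $\sigma$ exist, the chain rule gives $\nabla\Phi=J^{(0)}$ and $\nabla^2\Phi_i=H_i^{(0)}$. Here $J^{(L)}=W^{(L)}$, $H_i^{(L)}=0$, and
$$
\begin{aligned}
J^{(\ell)}&=J^{(\ell+1)}\Delta_\ell W^{(\ell)},\qquad \Delta_\ell=\operatorname{diag}\sigma'(z^{(\ell+1)}),\\
H_i^{(\ell)}&=W^{(\ell)T}\Delta_\ell H_i^{(\ell+1)}\Delta_\ell W^{(\ell)}+W^{(\ell)T}\operatorname{diag}\big(\sigma''(z^{(\ell+1)})\odot J_i^{(\ell+1)}\big)W^{(\ell)},
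\end{aligned}\tag{3}
$$
with $J_i$ the $i$-th row of $J$ and $\odot$ the entrywise product.

### 2.3 Interval analysis

Intervals are compact and may be single points. A *box* $K$ is a product of intervals, and its *width* $w(K)$ is the length of its longest side. A *partition* of a box is a finite family of subboxes that cover it and have disjoint interiors. Interval operations are defined by $X\circ Y=\{x\circ y:x\in X,\ y\in Y\}$ for $\circ\in\{+,-,\cdot\}$, and by $|X|^p=\{|x|^p:x\in X\}$.

**Definition 2.1.** Let $\Omega\subset\mathbb R^d$ be a box and $f:\Omega\to\mathbb R$. An *interval enclosure* of $f$ assigns to each box $K\subset\Omega$ an interval $F(K)$ containing all values of $f$ on $K$, in such a way that $K'\subset K$ implies $F(K')\subset F(K)$. It is a *Hölder enclosure on $\Omega$* if there are $C>0$ and $\gamma\in(0,1]$ with
$$w(F(K))\le C\,w(K)^\gamma\qquad\text{for all boxes }K\subset\Omega. \tag{4}$$

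**Remark 2.2.** A function with a Hölder enclosure is continuous. Indeed, (4) for the smallest box containing $x$ and $y$ gives $|f(x)-f(y)|\le C\|x-y\|_\infty^\gamma$.

## 3 Adaptive quadrature

We now recall the method of [7]. A *problem instance* $P=(f,F,\Omega)$ consists of a function, an interval enclosure of it, and its domain. The *error indicator* of a box $K\subset\Omega$ is
$$\eta_K=w(F(K))\operatorname{vol}(K).$$
An *algorithm instance* $A=(\mathcal I,\mathcal M,\mathcal R)$ consists of three rules.

- The quadrature rule is $\mathcal I(f,K)=\sum_j\omega_jf(x_j)$, with nodes $x_j\in K$ and weights $\omega_j$ depending on $K$. It is *exact for constants* if $\sum_j\omega_j=\operatorname{vol}(K)$.
- The marking rule $\mathcal M$ uses the indicators to select a subset $\widetilde{\mathcal P}$ of a partition $\mathcal P$.
- The refinement rule returns a partition $\mathcal R(K)$ of $K$, whose members we call the *children* of $K$.

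> **Algorithm 1 (AdaQuad).** Start from $\mathcal P_0=\{\Omega\}$. Given $\mathcal P_n$, select $\widetilde{\mathcal P}_n$ by $\mathcal M$, and obtain $\mathcal P_{n+1}$ by replacing each marked box with its children. After $n$ steps, return
> $$Q_n=\sum_{K\in\mathcal P_n}\mathcal I(f,K),\qquad \eta_n=\sum_{K\in\mathcal P_n}\eta_K.$$

### 3.1 Certification and convergence

The main theorem of [7] is phrased in the following terms.

**Definition 3.1.** The pair $(P,A)$ is *certifiable* if $f$ is continuous and, for all boxes $K\subset\Omega$,
$$\mathcal I(f,K)\in F(K)\operatorname{vol}(K). \tag{5}$$
It is *converging*, with parameters $\theta,\rho\in(0,1)$, if marking always satisfies
$$\sum_{K\in\widetilde{\mathcal P}}\eta_K\ge\theta\sum_{K\in\mathcal P}\eta_K \tag{6}$$
and, for all boxes $K\subset\Omega$,
$$\sum_{K'\in\mathcal R(K)}\eta_{K'}\le\rho\,\eta_K. \tag{7}$$

## 4 Results

The theorem concerns the following two rules [7, Algorithms 4 and 5].

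> **Algorithm 2 ($\text{Dörfler}_\theta$).** Start with no box marked. While (6) fails, mark every box whose indicator is largest among the unmarked boxes.

While (6) fails, the unmarked indicators have positive sum. Each pass therefore marks a new box, the loop terminates, and no box with $\eta_K=0$ is marked.

> **Algorithm 3 ($\text{Hölder}_\rho$).** For a box $K$ with sides $l_1,\dots,l_d$ and $\eta_K>0$, define $h_K>0$ by $Ch_K^\gamma=\rho\,w(F(K))$. Cut the $i$-th side into $\lceil l_i/h_K\rceil$ equal parts and return the resulting grid.

This is the count $\lceil l_i(C\operatorname{vol}(K)/(\rho\eta_K))^{1/\gamma}\rceil$ of [7], with the volume cancelled. That formula is undefined when $\eta_K=0$. We then set $\mathcal R(K)=\{K\}$, which satisfies (7) and does not affect the algorithm.

**Theorem 4.1** (Gründler, Maibaum and Petersen [7])**.** *Let $f$ be continuous on a box $\Omega$, with Hölder enclosure $F$. Let $\mathcal I$ have positive weights and be exact for constants, and let $\theta,\rho\in(0,1)$. Then $P=(f,F,\Omega)$ and $A=(\mathcal I,\text{Dörfler}_\theta,\text{Hölder}_\rho)$ are certifiable and converging. For every $n\ge0$,*
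$$\Big|\int_\Omega f\,dx-Q_n\Big|\le\eta_n\qquad\text{and}\qquad\eta_{n+1}\le q\,\eta_n,\qquad q=1-\theta(1-\rho).$$
*In particular, $\eta_n\le q^n\eta_0\to0$.*

*Proof.* Fix a box $K\subset\Omega$. We apply (1) three times, always with total mass $\operatorname{vol}(K)$:

| Weights | Values | Values lie in | Weighted sum |
|---|---|---|---|
| $dx$ on $K$ | $f(x)$ | $F(K)$ | $\int_Kf\,dx$ |
| $\omega_j$ | $f(x_j)$ | $F(K)$ | $\mathcal I(f,K)$ |
| $\operatorname{vol}(K')$ for $K'\in\mathcal R(K)$ | $w(F(K'))$ | $[0,\rho\,w(F(K))]$ | $\sum_{K'}\eta_{K'}$ |

The first two rows place $\int_Kf\,dx$ and $\mathcal I(f,K)$ in $F(K)\operatorname{vol}(K)$, an interval of length $\eta_K$. This gives (5) and, on summing the differences over $\mathcal P_n$, the error bound.

The third row is needed only for $\eta_K>0$. It holds by (4), since every child has width at most $h_K$, and it gives (7). Condition (6) is the stopping criterion of Algorithm 2. As only marked boxes change,
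$$\eta_n-\eta_{n+1}\overset{(7)}{\ge}(1-\rho)\sum_{K\in\widetilde{\mathcal P}_n}\eta_K\overset{(6)}{\ge}(1-\rho)\,\theta\,\eta_n. \tag{8}$$
∎

### 4.1 Neural network norm and residual bounds

To apply the theorem to a network, we need a Hölder enclosure of the integrand. Function values, Jacobians, Hessians and residuals can be treated together.

**Lemma 4.2.** *Let $F_1,\dots,F_r$ be Hölder enclosures of $f_1,\dots,f_r$ on $\Omega$. Let $\Psi$ be a Hölder enclosure of $\psi:\mathbb R^r\to\mathbb R$ on every box, with constant and exponent that may depend on the box. Put $B(K)=F_1(K)\times\dots\times F_r(K)$. Then $\Psi\circ B$ is a Hölder enclosure of $\psi(f_1,\dots,f_r)$ on $\Omega$.*

*Proof.* For $x\in K$ we have $(f_1(x),\dots,f_r(x))\in B(K)$, and both $B$ and $\Psi$ preserve inclusions. So $\Psi\circ B$ is an enclosure.

Let $\gamma$ be the smallest exponent of the $F_j$. Since $w(K)\le w(\Omega)$, there is a $C$ with $w(B(K))\le Cw(K)^\gamma$ for all $K\subset\Omega$. Every $B(K)$ lies in $B(\Omega)$. If $C'$ and $\gamma'$ are the constant and exponent of $\Psi$ on this box, then
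$$w(\Psi(B(K)))\le C'C^{\gamma'}w(K)^{\gamma\gamma'}.$$
∎

**Corollary 4.3.** *Let $1\le p<\infty$ and $k\in\{0,1,2\}$. Let $\Phi$ be a neural network on a box $\Omega$, with $k$ times differentiable activation $\sigma$. Suppose that each of $\sigma,\dots,\sigma^{(k)}$ has an enclosure that is Hölder on every interval. Consider either of the following integrands:*

- *$f=\sum_i\sum_{|\alpha|\le k}|D^\alpha\Phi_i|^p$, with $N=\|\Phi\|_{W^{k,p}(\Omega)}$;*
- *$f=|\mathcal D\Phi-g|^p$, with $N=\|\mathcal D\Phi-g\|_{L^p(\Omega)}$. Here $k=2$, $\Phi$ is scalar, $\mathcal D\Phi=-\sum_{i,j} a_{ij}\Phi_{x_ix_j}+\sum_i b_i\Phi_{x_i}+c\,\Phi$, and $a_{ij},b_i,c,g$ have Hölder enclosures on $\Omega$.*

*Define $F$ by evaluating $f$ through (2) and (3) with interval operations and the given enclosures, in any fixed order of multiplication. Then $F$ is a Hölder enclosure of $f$, Theorem 4.1 applies, and*
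$$|N-Q_n^{1/p}|\le\eta_n^{1/p},\qquad \eta_n\le q^n\eta_0.$$

*Proof.* Constants and coordinates are enclosed by their ranges, which satisfy (4) with $\gamma=1$. The interval operations $+$, $-$, $\cdot$ and $|\cdot|^p$ return the exact ranges of locally Lipschitz functions. They therefore qualify as $\Psi$ in Lemma 4.2, as do the enclosures of $\sigma,\dots,\sigma^{(k)}$.

The integrand is built from constants, coordinates and the PDE data by finitely many of these operations. By induction on their number, $F$ is a Hölder enclosure of $f$, and $f$ is continuous by Remark 2.2. Finally, $Q_n\ge0$, so Theorem 4.1 gives
$$|N-Q_n^{1/p}|\le|N^p-Q_n|^{1/p}\le\eta_n^{1/p}.$$
∎

**Remark 4.4.** The interval evaluations of (2) and (3) are Algorithms 6–8 of [7], so this recovers [7, Corollaries 4.9, 4.23, 4.28 and 4.29]. We read the range "$1<p\le\infty$" in Corollary 4.23 as a misprint for $1\le p<\infty$, and the norm in Corollary 4.29 as that of the residual.

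The route in [7] uses the inequality $w(AB)\le\|A\|w(B)+\|B\|w(A)$ for interval matrices with row-sum norms [7, Proposition 2.16]. As stated, it fails for $A=([0,1],[0,1])$ and $B=(1,1)^T$, where it reads $2\le1$. This affects only constants there, and our proof does not use it.

### 4.2 Bounds for bisection

The rule $\mathrm{Half}$ cuts a box into $2^d$ congruent children and requires no knowledge of $C$ or $\gamma$. It can violate (7), as noted in [7, Remark 4.2]. However, a power of the indicators does satisfy (7), and this suffices.

**Proposition 4.5.** *In Theorem 4.1, replace $\text{Hölder}_\rho$ by $\mathrm{Half}$, and put $\tilde q=1-\theta(1-2^{-\gamma})$. Then, for every $n\ge0$,*
$$\Big|\int_\Omega f\,dx-Q_n\Big|\le\eta_n\le C\,w(\Omega)^\gamma\operatorname{vol}(\Omega)\,\tilde q^{\,n/3}.$$

*Proof.* Our proof of the first inequality did not use the refinement rule. For the second, we may assume $\operatorname{vol}(\Omega)>0$. Put
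$$s=\frac\gamma d,\qquad v_K=\frac{\operatorname{vol}(K)}{\operatorname{vol}(\Omega)},\qquad u_K=\frac{w(F(K))}{Cw(\Omega)^\gamma},\qquad t_K=u_Kv_K=\frac{\eta_K}{Cw(\Omega)^\gamma\operatorname{vol}(\Omega)}.$$
Every box that occurs is a scaled copy of $\Omega$, so (4) gives $u_K\le v_K^s\le1$.

We check (6) and (7) for the numbers $t_K^{1+s}$. Each of the $2^d$ children has $F(K')\subset F(K)$, hence $t_{K'}\le2^{-d}t_K$. This gives (7) with $\rho=2^{-ds}=2^{-\gamma}$.

Algorithm 2 marks the largest indicators first. So there is a $\tau\ge0$ with $t_K\ge\tau$ on marked boxes and $t_K\le\tau$ on unmarked boxes. Using (6) for $t_K$ in the middle step,
$$(1-\theta)\sum_{\text{marked}}t_K^{1+s}\ge(1-\theta)\tau^s\sum_{\text{marked}}t_K\ge\theta\tau^s\sum_{\text{unmarked}}t_K\ge\theta\sum_{\text{unmarked}}t_K^{1+s}.$$
This is (6) for $t_K^{1+s}$.

Since $t_\Omega\le1$, the computation (8) now yields $\sum_{K\in\mathcal P_n}t_K^{1+s}\le\tilde q^{\,n}$. The $v_K$ sum to one over $\mathcal P_n$, and $u_K^3\le u_K^{2+s}\le v_K^su_K^{1+s}$. By Jensen's inequality,
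$$\Big(\sum_{K\in\mathcal P_n}t_K\Big)^3\le\sum_{K\in\mathcal P_n}v_Ku_K^3\le\sum_{K\in\mathcal P_n}t_K^{1+s}\le\tilde q^{\,n}.$$
∎
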